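\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\CRPS}{\mathrm{CRPS}}

\title{The Efficiency of Minimum CRPS Estimation and a Characterization of Some Generalized Beta-Prime Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the models in which minimizing the Continuous Ranked Probability Score is asymptotically as efficient as maximum likelihood. The models considered are smooth families of positive densities on a fixed interval, with finite mean and finite Fisher information. The efficient scale families on $(0,\infty)$ are exactly the generalized Beta-prime distributions with $\alpha=1-1/p$, $\beta=1+1/p$ and $p>1$, and for these the two estimators agree on every sample. Locally and up to reparametrization, a countable infinity of efficient one-parameter families passes through each density. With two or more parameters, efficiency fails outside a closed null set of parameter values, and in subfamilies of the generalized Beta-prime it fails everywhere.
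\end{abstract}

\section{Introduction}

Proper scoring rules are used to fit probabilistic models as well as to evaluate them. A standard choice, particularly in weather forecasting \cite{emos,review}, is the Continuous Ranked Probability Score
\begin{equation}\label{eq:crps}
\CRPS(F|y)=\int_\R\big(F(x)-H(x-y)\big)^2\dd x,
\end{equation}
where $H$ is the indicator of $[0,\infty)$. The minimum CRPS estimator in a model $\{F_\theta\}$ minimizes $\sum_i\CRPS(F_\theta|y_i)$. It is most convenient when Eq.~\eqref{eq:crps} can be evaluated explicitly. LeDuc \cite{leduc} recently did this for the generalized Beta-prime distribution $BP(\alpha,\beta,p,q)$, with density
\begin{equation}\label{eq:gbp}
f(x)=\frac{p}{qB(\alpha,\beta)}\,\frac{(x/q)^{\alpha p-1}}{(1+(x/q)^p)^{\alpha+\beta}},\qquad x>0,
\end{equation}
in the finite-mean range $\beta p>1$. This family, which includes the Singh-Maddala, Dagum and log-logistic distributions, can therefore be fitted easily by either CRPS or likelihood. We ask when the first choice loses no efficiency, and whether the members for which this happens are exceptional among all models.

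The general asymptotic theory of minimum score estimators is given in \cite{dawid}. Their efficiency has been studied model by model, for example by simulation for the CRPS \cite{gebetsberger} and analytically for Gaussian kernel scores in Gaussian models \cite{briol}. Pointwise criteria for efficiency, in terms of the span of the likelihood scores, were recently given for score matching and related rules \cite{nagai}. The closest earlier work treats Eq.~\eqref{eq:crps} as a weighted Cram\'er-von Mises distance \cite{boos,koul,parr}. There it is shown that a weight can be tailored to a given location model so as to give an efficient estimator, and it is classical that the constant weight does this for the logistic location model. We know of no classification of the models for which the constant weight, that is, the CRPS itself, is efficient.

We give such a classification for the regular models defined in Section~\ref{sec:general}. The efficient one-parameter models are the integral curves of a sequence of vector fields on the space of densities (Proposition~\ref{prop:one}). No model with two or more parameters is efficient on a set of positive measure (Proposition~\ref{prop:multi}). The only efficient scale families on $(0,\infty)$ are
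\begin{equation}\label{eq:special}
\big\{BP(1-p^{-1},\,1+p^{-1},\,p,\,q):q>0\big\},\qquad p>1
\end{equation}
(Proposition~\ref{prop:scale}). Thus the CRPS singles out part of the generalized Beta-prime family without any parametric assumption on the shape of the density. Finally, Proposition~\ref{prop:gbp} lists every point at which a smooth finite-mean subfamily of Eq.~\eqref{eq:gbp} is efficient.

\section{The Efficiency of the Minimum CRPS Estimator}\label{sec:general}

Let $\X=(x_-,x_+)$ be an open interval, possibly unbounded, and let $\Theta\subset\R^k$ be open. Write $\partial_i=\partial/\partial\theta_i$ and use primes for derivatives in the observation. A family $\{f_\theta:\theta\in\Theta\}$ of positive densities on $\X$ is \emph{regular} if:
\begin{enumerate}
\item[(i)] $f_\theta(x)$ and its $\theta$-derivatives up to order two are jointly continuous;
\item[(ii)] locally in $\theta$, these functions are bounded in absolute value by a function $M(x)$ with $\int_\X(1+|x|)M(x)\dd x<\infty$;
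\item[(iii)] the likelihood scores $\phi_i=\partial_i\log f_\theta$ are linearly independent elements of $L^2(f_\theta)$.
\end{enumerate}
By (ii), the first and second $\theta$-derivatives of $F_\theta(x)$ are bounded by the integrable function $\min(\int_{x_-}^xM,\int_x^{x_+}M)$. We may therefore differentiate Eq.~\eqref{eq:crps} twice under the integral sign. The estimating functions are
\begin{equation}\label{eq:psi}
\psi_i(y)=-\tfrac12\partial_i\CRPS(F_\theta|y)=\int_\X\big(H(x-y)-F_\theta(x)\big)\,\partial_iF_\theta(x)\dd x .
\end{equation}
Put $I=\E[\phi\phi^\top]$, $J=\E[\psi\psi^\top]$ and $G=\E[\psi\phi^\top]$. The matrix $G$ has entries $\int\partial_iF\,\partial_jF\dd x$, so it is positive definite and equals half the expected Hessian of the CRPS. Under the usual conditions for $M$-estimators, the minimum CRPS estimator has asymptotic covariance $G^{-1}JG^{-1}$ \cite{dawid}. We call the model \emph{efficient at $\theta$} if
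\[
G^{-1}JG^{-1}=I^{-1},
\]
and \emph{efficient} if this holds at every $\theta$. All statements about efficiency below refer to this identity. Since $J-GI^{-1}G$ is the covariance of $\psi-GI^{-1}\phi$, the identity holds exactly when every $\psi_i$ lies in
\[
V=\operatorname{span}(\phi_1,\dots,\phi_k).
\]
This is the standard equality case of the information inequality.

To use it, let $f$ be any positive continuous density on $\X$ with finite mean, and let $L^2_0(f)$ consist of the mean-zero functions in $L^2(f)$. Define $A:L^2_0(f)\to L^2(\X,\mathrm dx)$ by
\[
A\phi(x)=\int_{x_-}^x\phi f=\int_\X\big(H(x-y)-F(x)\big)\phi(y)f(y)\dd y .
\]
This operator is injective, and it is Hilbert-Schmidt because $\int F(1-F)\dd x<\infty$. Set $T=A^*A$. Then $T\phi$ is the mean-zero $C^1$ function with $(T\phi)'=-A\phi$, and Eq.~\eqref{eq:psi} says that $\psi_i=T\phi_i$. In particular $J$ is finite. A function $\phi\in L_0^2(f)$ satisfies $T\phi=\phi/\lambda$ if and only if
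\begin{equation}\label{eq:eig}
\phi'(y)=-\lambda\int_{x_-}^y\phi f=\lambda\int_y^{x_+}\phi f ,
\end{equation}
and in that case
\begin{equation}\label{eq:ode}
\phi''=-\lambda f\phi .
\end{equation}
Eigenproblems of this kind go back to the theory of quadratic goodness-of-fit statistics \cite{ad}. The idea of matching an eigenfunction to a location or scale parameter appears, for weighted Wasserstein tests, in \cite{dewet}. We need the following facts without any tail assumption beyond a finite mean.

\begin{lemma}\label{lem:spec}
The space $L_0^2(f)$ has an orthonormal basis $e_1,e_2,\dots$ with $Te_n=e_n/\lambda_n$ and $0<\lambda_1<\lambda_2<\cdots$. Each $e_n$ has finite limits at $x_\pm$ and is not constant on any subinterval. A regular model is efficient at $\theta$ if and only if $V$ is spanned by $k$ of the eigenfunctions associated with $f_\theta$.
\end{lemma}

\begin{proof}
The operator $T$ is compact, positive and injective, so it has an orthonormal eigenbasis with positive eigenvalues. Let $\phi$ be an eigenfunction, and choose $c\in\X$ with $\lambda\int_c^{x_+}(x-c)f\dd x\le1/4$. By the contraction principle, the equation
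\begin{equation}\label{eq:jost}
j(y)=1-\lambda\int_y^{x_+}(x-y)j(x)f(x)\dd x
\end{equation}
has a unique bounded continuous solution on $[c,x_+)$. It satisfies $|j-1|\le1/3$, $j(x_+)=1$, $j'(y)=\lambda\int_y^{x_+}jf$, and Eq.~\eqref{eq:ode}. The Wronskian $\omega=\phi j'-\phi'j$ is therefore constant. By Cauchy-Schwarz, both $|\phi'|$ and $|j'|$ are at most $K\sqrt{1-F}$ for some constant $K$, so
\[
\omega^2\int_c^{x_+}\frac{f}{1-F}\le 2K^2\int_c^{x_+}(\phi^2+j^2)f<\infty .
\]
The integral on the left diverges. Hence $\omega=0$, and
\begin{equation}\label{eq:tail}
\phi=\frac{\phi(c)}{j(c)}\,j,\qquad |\phi|\le2|\phi(c)|\qquad\text{on }[c,x_+).
\end{equation}
Uniqueness for Eq.~\eqref{eq:ode} now shows that the eigenspace is one-dimensional. Eq.~\eqref{eq:tail} gives a finite limit at $x_+$, and the same argument applies at $x_-$. If $\phi$ were constant on a subinterval, Eq.~\eqref{eq:ode} would force it to vanish there and hence everywhere.

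Finally, efficiency means $TV\subset V$. A finite-dimensional subspace is invariant under a self-adjoint operator exactly when it is spanned by eigenvectors.
\end{proof}

We first describe the efficient models with one parameter.

\begin{prop}\label{prop:one}
Let $f_0$ be a positive continuous density on $\X$ with finite mean. For each $n\ge1$ there is an efficient regular model $\{f_\theta:|\theta|<\varepsilon_n\}$ through $f_0$ whose likelihood score at $\theta=0$ is $e_n$. Every efficient regular one-parameter model through $f_0$ coincides near that point, after a $C^1$ change of parameter, with exactly one of these.
\end{prop}

\begin{proof}
Let $\mathcal C$ be the Banach space of continuous functions on $\X$ with finite limits at $x_\pm$, under the supremum norm. For $u\in\mathcal C$ put $r=e^u/\int e^uf_0$ and $f^u=rf_0$. Let $A^u$ and $T^u$ be the operators associated with $f^u$, extended by zero on constants. For $\phi\in\mathcal C$,
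\[
A^u\phi(x)=\int_{x_-}^x\int_x^{x_+}\big(\phi(s)-\phi(t)\big)f^u(t)f^u(s)\dd t\dd s,
\qquad
T^u\phi(y)=\int_\X\big(H(x-y)-F^u(x)\big)A^u\phi(x)\dd x .
\]
Thus $|A^u\phi|\le2\|\phi\|\,\|r\|^2F_0(1-F_0)$, which is integrable. It follows that $T^u$ is a bounded operator on $\mathcal C$ depending polynomially on $r$, and therefore smoothly on $u$. Since $(T^u\phi)'=-A^u\phi$, the same bound and the Arzel\`a-Ascoli theorem show that $T^u$ is compact.

By Lemma~\ref{lem:spec}, $e_n\in\mathcal C$ and $1/\lambda_n$ is a geometrically simple eigenvalue of $T^0$ on $\mathcal C$. It is algebraically simple because $T^0$ is symmetric for the inner product of $L^2(f_0)$. An isolated, algebraically simple eigenvalue of a bounded operator persists under small perturbations as the only nearby point of the spectrum, and its rank-one Riesz projection depends smoothly on the operator \cite[Chapters IV and VII]{kato}. Applying this projection to $e_n$ gives a smooth map $u\mapsto e[u]\in\mathcal C$ near $u=0$. Here $e[0]=e_n$, and $e[u]$ spans the eigenspace of the only eigenvalue of $T^u$ near $1/\lambda_n$. The equation
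\begin{equation}\label{eq:flow}
\frac{\mathrm du}{\mathrm d\theta}=e[u],\qquad u(0)=0,
\end{equation}
has a unique local solution, which is smooth. The model $f_\theta=f^{u(\theta)}$ is regular, with $M$ a multiple of $f_0$. Its likelihood score is $e[u(\theta)]$, because this function has mean zero under $f_\theta$. It is therefore efficient.

Conversely, let $\{f_\theta\}$ be regular and efficient, with $\phi_\theta=\lambda(\theta)\psi_\theta$. Evaluating at a point $y_0$ with $\phi_0(y_0)\ne0$ shows that $\lambda(\theta)$ is continuous near $0$, and $\lambda(0)=\lambda_n$ for exactly one $n$. By (ii), one value of $c$ serves in Eq.~\eqref{eq:tail} for all small $\theta$, and likewise at $x_-$. Together with (i), this bounds $\|\phi_\theta\|$ uniformly for small $\theta$. Hence
\[
u(\theta)=\log(f_\theta/f_0)=\int_0^\theta\phi_s\dd s
\]
is a Lipschitz curve in $\mathcal C$. For small $\theta$ we then have $\phi_\theta=m(\theta)e[u(\theta)]$ for a scalar $m(\theta)$, which is continuous and nonzero by evaluation at $y_0$. In the parameter $\int_0^\theta m$, the curve $u$ solves Eq.~\eqref{eq:flow}, and uniqueness completes the proof.
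\end{proof}

One might hope to assemble these curves into efficient models of higher dimension. The next result shows that this can never be done.

\begin{prop}\label{prop:multi}
In a regular model with $k\ge2$ parameters, let $\mathcal E\subset\Theta$ be the set of points at which the model is efficient. Then $\mathcal E$ is closed in $\Theta$ and is locally contained in a $C^1$ hypersurface. In particular, it is nowhere dense and has Lebesgue measure zero.
\end{prop}

\begin{proof}
Fix $y_0\in\X$ and put
\[
U(\theta,y)=-\int_{y_0}^yF_\theta(x)\dd x,\qquad \ell(\theta,y)=\log f_\theta(y)-\log f_\theta(y_0).
\]
Both are $C^2$ in $\theta$, with $\partial_iU=\psi_i-\psi_i(y_0)$ and $\partial_i\ell=\phi_i-\phi_i(y_0)$. A mean-zero function is determined by its increments. So the $\partial_i\ell$ are linearly independent, and $\theta\in\mathcal E$ if and only if $\nabla_\theta U=C\,\nabla_\theta\ell$ for a matrix $C$ not depending on $y$.

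Given $\theta_0\in\Theta$, choose $y_1,\dots,y_k$ for which the matrix $(\partial_i\ell(\theta_0,y_j))$ is invertible. Near $\theta_0$ there is a unique matrix $C(\theta)$ such that
\[
R(\theta,y)=\nabla_\theta U(\theta,y)-C(\theta)\nabla_\theta\ell(\theta,y)
\]
vanishes at $y_1,\dots,y_k$, and $C(\theta)$ is of class $C^1$. Near $\theta_0$, the set $\mathcal E$ is the common zero set of the $C^1$ functions $R_i(\cdot,y)$, so it is closed. By the implicit function theorem, it remains to show that some $\partial_jR_i(\theta_0,y)$ is nonzero when $\theta_0\in\mathcal E$. Suppose instead that they all vanish.

By Lemma~\ref{lem:spec} we may assume, after a linear change of parameters, that at $\theta_0$ the $\phi_i$ are orthonormal eigenfunctions of $T$ with distinct positive eigenvalues $\tau_i$. Then $C(\theta_0)=\operatorname{diag}(\tau_i)$, and the functions $\partial_l\ell$ and the functions $\partial_lU$ span the same space $\widetilde V$. For $i\ne j$, the equations $\partial_jR_i=\partial_iR_j=0$ give
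\[
\partial_i\partial_jU-\tau_i\,\partial_i\partial_j\ell\in\widetilde V,\qquad
\partial_i\partial_jU-\tau_j\,\partial_i\partial_j\ell\in\widetilde V .
\]
Since $\tau_i\neq\tau_j$, both $\partial_i\partial_j\ell$ and $\partial_i\partial_jU$ belong to $\widetilde V$. The first inclusion says that $\partial_i\partial_j\log f\in V+\R$. Differentiating the second twice in $y$ shows that $\partial_i\partial_jf$ is a linear combination of the $\partial_lf$. Consequently
\[
\phi_i\phi_j=\frac{\partial_i\partial_jf}{f}-\partial_i\partial_j\log f\in V+\R .
\]
The product has mean zero by orthogonality, so in fact
\begin{equation}\label{eq:product}
\phi_i\phi_j\in V\qquad(i\ne j).
\end{equation}

We now show that Eq.~\eqref{eq:product} is impossible. Let $N=\operatorname{span}(\phi_2,\dots,\phi_k)$. Multiplication by the bounded function $\phi_1$, followed by orthogonal projection onto $N$, is a symmetric operator on $N$. Let $\chi\ne0$ be an eigenvector, with eigenvalue $a$. By Eq.~\eqref{eq:product}, $\phi_1\chi=a\chi+b\phi_1$ for some real $b$. By continuity,
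\[
(\phi_1-a)(\chi-b)=ab\qquad\text{everywhere on }\X .
\]
If $ab=0$, then $\chi=b$ on the set $\{\phi_1\ne a\}$, which is dense by Lemma~\ref{lem:spec}. So $\chi$ is constant, and hence zero, a contradiction. If $ab\ne0$, then $\phi_1-a$ never vanishes, and it has constant sign because $\X$ is an interval. Thus $\chi=b+ab/(\phi_1-a)$ is a strictly monotone function of the nonconstant function $\phi_1$. For independent observations $Y_1,Y_2$ this gives
\[
2\,\E[\phi_1\chi]=\E\big[(\phi_1(Y_1)-\phi_1(Y_2))(\chi(Y_1)-\chi(Y_2))\big]\ne0,
\]
which contradicts $\chi\perp\phi_1$.
\end{proof}

The exceptional hypersurface can occur. Let $\Lambda(x)=1/(1+e^{-x})$ and let $P_n$ be the Legendre polynomials. Since $\Lambda'=\Lambda(1-\Lambda)$, Legendre's equation shows that $P_n(2\Lambda-1)$ solves Eq.~\eqref{eq:eig} for $f=\Lambda'$, with $\lambda=n(n+1)$. This is the Anderson-Darling eigensystem \cite{ad}. The two-parameter model
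\[
f_\theta(x)=\Lambda'(x-\theta_1)\big\{1+\theta_2P_2(2\Lambda(x-\theta_1)-1)\big\},\qquad|\theta_2|<1,
\]
has the first two of these eigenfunctions, translated by $\theta_1$, as its likelihood scores when $\theta_2=0$. It is therefore efficient along that whole line.

In forecasting, the parameters usually depend on covariates. Let $Y$ given $Z=z$ have density $f_{\eta(\gamma,z)}$, where the law of $Z$ is fixed, $\gamma$ ranges over an open subset of $\R^d$, and $\eta$ is measurable in $z$ and $C^2$ in $\gamma$, with Jacobian $\dot\eta$. Efficiency for $\gamma$ is defined as before, with $\dot\eta^\top\phi$ and $\dot\eta^\top\psi$ in place of $\phi$ and $\psi$. We assume that the resulting matrices $I,J,G$ are finite and nonsingular.

\begin{corollary}\label{cor:reg}
Suppose that $\{f_\theta\}$ is regular, $k\ge2$, and $\dot\eta$ always has rank $k$. Then the regression model is inefficient at almost every $\gamma$. If $\mathcal E$ is empty, it is inefficient at every $\gamma$. This is the case for every regular location-scale family on $\R$.
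\end{corollary}

\begin{proof}
Efficiency at $\gamma$ means that $\dot\eta^\top\psi=C\dot\eta^\top\phi$ almost surely for some matrix $C$. Since $\dot\eta^\top$ has a left inverse, this forces $\eta(\gamma,Z)\in\mathcal E$ almost surely. For each $z$ the map $\eta(\cdot,z)$ is a submersion, so the preimage of the null set $\mathcal E$ is null. Fubini's theorem gives the first claim, and the second is immediate. In a location-scale family the condition $TV\subset V$ is unchanged by increasing affine maps of the observation. So $\mathcal E$ is either empty or all of $\Theta$, and Proposition~\ref{prop:multi} excludes the latter.
\end{proof}

The rank condition holds, for example, when each component of $\theta$ has its own intercept and a link function with nonzero derivative.

\section{The Generalized Beta-Prime Distribution and Its Special Cases}

We now identify the curves of Proposition~\ref{prop:one} that are scale families, and then those that lie in the family of Eq.~\eqref{eq:gbp}. As in \cite{leduc}, write $w=y^p/(q^p+y^p)$ and let $B(w;\cdot,\cdot)$ denote the incomplete Beta function. Under $BP(\alpha,\beta,p,q)$, the variable $w$ has the Beta$(\alpha,\beta)$ distribution. For the scale parameter, $\partial_qF(y)=-yf(y)/q$, so $\psi_q'(y)=yf(y)/q$. When $\beta p>1$, differentiating Eq.~\eqref{eq:gbp} and integrating this relation give
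\begin{equation}\label{eq:scale}
\phi_q=\frac pq\big((\alpha+\beta)w-\alpha\big),\qquad
\psi_q=\frac{B(w;\alpha+p^{-1},\beta-p^{-1})}{B(\alpha,\beta)}-\text{const},
\end{equation}
where the constant makes the mean zero.

\subsection{The Efficient Scale Families}

\begin{prop}\label{prop:scale}
Let $f_q(x)=q^{-1}f(x/q)$, $q>0$, be a regular model.
\begin{enumerate}
\item[(a)] If $\X=(0,\infty)$, the model is efficient if and only if it is one of the families in Eq.~\eqref{eq:special}. In the parametrization of that equation,
\begin{equation}\label{eq:identity}
\partial_q\CRPS(F_q|y)=-\frac{q\sin(\pi/p)}{\pi}\,\partial_q\log f_q(y).
\end{equation}
For every sample $y_1,\dots,y_n>0$, the minimum CRPS estimator and the maximum likelihood estimator are both the unique root $q$ of
\begin{equation}\label{eq:root}
\frac1n\sum_{i=1}^n\frac{y_i^p}{q^p+y_i^p}=\frac{p-1}{2p}.
\end{equation}
\item[(b)] If $\X=\R$, the model is efficient if and only if it is the scale family of Student's $t$ distribution with three degrees of freedom.
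\end{enumerate}
\end{prop}

\begin{proof}
Regularity implies that $f$ is $C^2$ away from $0$. By rescaling, efficiency at one value of $q$ is equivalent to efficiency at all values. At $q=1$ we have $\phi=-1-xf'/f$ and $A\phi=-xf$, so Eq.~\eqref{eq:eig} becomes
\begin{equation}\label{eq:scaleode}
(xf'/f)'=-\lambda xf,\qquad\lambda>0 .
\end{equation}
For $x=e^t>0$, put $h(t)=\log(\lambda x^2f(x))$. Then Eq.~\eqref{eq:scaleode} is Liouville's equation
\begin{equation}\label{eq:liouville}
h''=-e^h .
\end{equation}
For any $p>0$ and $t_0\in\R$, it is solved by
\begin{equation}\label{eq:sol}
e^{h(t)}=\frac{2p^2e^{p(t-t_0)}}{(1+e^{p(t-t_0)})^2}.
\end{equation}
These are all the solutions. Indeed, any initial values at $t=0$ are matched by taking $p^2=h'(0)^2+2e^{h(0)}$ and $p\tanh(pt_0/2)=h'(0)$. With $q_0=e^{t_0}$ we obtain
\begin{equation}\label{eq:half}
f(x)=\frac{2p^2}{\lambda q_0^2}\,\frac{(x/q_0)^{p-2}}{(1+(x/q_0)^p)^2},\qquad x>0 .
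\end{equation}
Integrability at $0$ requires $p>1$. Comparison with Eq.~\eqref{eq:gbp} gives $\alpha p=p-1$ and $\alpha+\beta=2$, which proves necessity in (a).

Conversely, let $\alpha=1-p^{-1}$ and $\beta=1+p^{-1}$. Then $\beta p>1$ and the scale family is regular. The incomplete Beta function in Eq.~\eqref{eq:scale} is $B(w;1,1)=w$, and the reflection formula gives $B(\alpha,\beta)=\pi/(p\sin(\pi/p))$. Hence
\[
\phi_q=\frac{2p}{q}\Big(w-\frac\alpha2\Big),\qquad
\psi_q=\frac{p\sin(\pi/p)}{\pi}\Big(w-\frac\alpha2\Big).
\]
This proves efficiency and Eq.~\eqref{eq:identity}. The $q$-derivatives of the sample CRPS and of the negative log-likelihood both have the sign of $\alpha/2-n^{-1}\sum_i w_i$. This quantity increases strictly from $\alpha/2-1<0$ to $\alpha/2>0$ as $q$ runs over $(0,\infty)$. Both criteria therefore have their unique minimum at the root of Eq.~\eqref{eq:root}.

For (b), both $f(x)$ and $f(-x)$ satisfy Eq.~\eqref{eq:scaleode} on $(0,\infty)$ with the same $\lambda$, so both have the form of Eq.~\eqref{eq:half}. Since $f$ is positive and continuous at $0$, we must have $p=2$ on both sides, and $f(0)=8/(\lambda q_0^2)$ forces the two values of $q_0$ to agree. Thus $f\propto(1+x^2/q_0^2)^{-2}$, a rescaled $t_3$ density. Conversely, this density generates a regular model and satisfies Eq.~\eqref{eq:scaleode} on all of $\R$.
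\end{proof}

\subsection{Subfamilies of the Generalized Beta-Prime Distribution}

Within the generalized Beta-prime family, the set $\mathcal E$ can be found exactly.

\begin{prop}\label{prop:gbp}
Let $\theta\mapsto(\alpha,\beta,p,q)$ be a $C^2$ map with injective differential from an open subset of $\R^k$ into the region $\beta p>1$. The resulting model is efficient at $\theta$ if and only if $k=1$ and, at that point,
\[
\alpha=1-p^{-1},\qquad\beta=1+p^{-1},\qquad
\frac{\mathrm d\alpha}{\mathrm d\theta}=\frac{\mathrm d\beta}{\mathrm d\theta}=\frac{\mathrm dp}{\mathrm d\theta}=0 .
\]
\end{prop}

\begin{proof}
Let $\mathcal Q$ be the space of functions
\[
Q_0(w)+Q_1(w)\log w+Q_2(w)\log(1-w),\qquad0<w<1,
\]
with polynomial coefficients $Q_i$. Near $w=0$, such a function is an analytic function plus $Q_1\log w$. Unless both parts vanish identically, it is asymptotic to $cw^m$ or $cw^m\log w$, with $c\ne0$ and $m$ an integer. The corresponding statement holds at $w=1$. In particular, the coefficients $Q_i$ are unique.

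Besides $\phi_q$ in Eq.~\eqref{eq:scale}, the likelihood scores of the full family are
\[
\phi_\alpha=\log w+\text{const},\qquad\phi_\beta=\log(1-w)+\text{const},\qquad
p\,\phi_p=1+\big(\alpha-(\alpha+\beta)w\big)\log\frac{w}{1-w}.
\]
These four functions are square integrable and linearly independent, and they lie in $\mathcal Q$ with coefficients of degree at most one. Locally in the parameters, the density and its derivatives are $O(x^{\delta-1})$ at $0$ and $O(x^{-2-\delta})$ at $\infty$ for some $\delta>0$. So the model is regular, and sufficiency follows from Proposition~\ref{prop:scale}.

For necessity, let $\phi\in V$ be an eigenfunction with eigenvalue $1/\lambda$. Put
\[
a=\alpha+p^{-1}>0,\qquad b=\beta-p^{-1}>0,\qquad D=w(1-w)\frac{\mathrm d}{\mathrm dw}.
\]
We have $y\,\mathrm d/\mathrm dy=pD$ and $y^2f(y)=pq\,w^a(1-w)^b/B(\alpha,\beta)$. Multiplying Eq.~\eqref{eq:ode} by $y^2/p$ gives
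\begin{equation}\label{eq:wode}
(pD^2-D)\phi=-\kappa\,w^a(1-w)^b\phi,\qquad\kappa=\frac{\lambda q}{B(\alpha,\beta)}>0 .
\end{equation}
Since $D\log w=1-w$ and $D\log(1-w)=-w$, the operator $D$ preserves $\mathcal Q$ and replaces $Q_1,Q_2$ by $DQ_1,DQ_2$. Thus $\phi$ and the left side of Eq.~\eqref{eq:wode} are both nonzero elements of $\mathcal Q$. Comparing their behavior at $0$ and at $1$ shows that $a$ and $b$ are integers.

We may now compare coefficients in Eq.~\eqref{eq:wode}. The coefficients $Q_1$ and $Q_2$ of $\phi$ each solve that equation, and if both vanish then $Q_0$ solves it. In either case there is a nonzero solution $r_0+r_1w$, so
\[
r_1w(1-w)(p-1-2pw)=-\kappa\,w^a(1-w)^b(r_0+r_1w).
\]
The right side is nonzero, so $r_1\ne0$. Comparing degrees gives $a+b=2$, whence $a=b=1$. Comparing leading coefficients gives $\kappa=2p$.

It follows that $\alpha=1-p^{-1}$, $\beta=1+p^{-1}$ and $\lambda=2pB(\alpha,\beta)/q$. By the proof of Proposition~\ref{prop:scale}, $\phi_q$ is an eigenfunction with this same value of $\lambda$. The eigenvalues are simple, so every eigenfunction in $V$ is a multiple of $\phi_q$. By Lemma~\ref{lem:spec}, efficiency then forces $V=\operatorname{span}(\phi_q)$, which is the stated condition.
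\end{proof}

\subsection{The Singh-Maddala, Dagum and Log-Logistic Distributions}

These are the cases $\alpha=1$, $\beta=1$ and $\alpha=\beta=1$, respectively.

\begin{corollary}
No smooth subfamily, in the sense of Proposition~\ref{prop:gbp}, of the finite-mean Singh-Maddala, Dagum or log-logistic distributions is efficient at any point.
\end{corollary}

\begin{proof}
Proposition~\ref{prop:gbp} requires $\alpha<1<\beta$.
\end{proof}

The log-logistic distribution reappears if a weight is allowed. Inserting a positive continuous weight $v'(x)$ in Eq.~\eqref{eq:crps} gives the threshold-weighted CRPS \cite{ranjan}, which is the ordinary CRPS of $v(Y)$. So whenever the model for $v(Y)$ is regular, Proposition~\ref{prop:multi} applies, and the weight cannot make a model with two or more parameters efficient. For scale families and power weights we obtain the following.

\begin{corollary}
Let $v'(x)=x^{r-1}$ with $r\in\R$, and consider a scale family on $(0,\infty)$ for which the model for $v(Y)$ is regular. It is efficient for the weighted CRPS if and only if it is $\{BP(1-r/p,1+r/p,p,q):q>0\}$ for some $p>|r|$.
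\end{corollary}

\begin{proof}
For $r\ne0$, the weighted CRPS is $|r|^{-1}$ times the CRPS of $Y^r$, which again follows a scale family. By Proposition~\ref{prop:scale}, efficiency means that $Y^r$ has shape parameters $(1-s^{-1},1+s^{-1},s)$ for some $s>1$. Taking the power $1/r$ replaces $s$ by $p=|r|s$, and exchanges the first two parameters if $r<0$. This gives the stated family.

For $r=0$, the variable $\log Y$ follows a location family with some density $g$. Eq.~\eqref{eq:eig} reads $(\log g)''=-\lambda g$, so $\log(\lambda g)$ solves Eq.~\eqref{eq:liouville}. By Eq.~\eqref{eq:sol}, this holds for some $\lambda>0$ exactly when $g$ is logistic, that is, when $Y$ is log-logistic.
\end{proof}

As $r$ varies, these families fill out the generalized Beta-prime distributions with $\alpha+\beta=2$. The sufficiency part of the case $r=0$ is the classical logistic result mentioned in the introduction.

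\section{Numerical Values of the Efficiency}

When only $q$ is unknown and $\beta p>1$, the efficiency of the unweighted minimum CRPS estimator relative to maximum likelihood is $G^2/(IJ)$. By Eq.~\eqref{eq:scale}, this equals
\begin{equation}\label{eq:are}
\operatorname{Corr}^2\!\big(W,\;B(W;\alpha+p^{-1},\beta-p^{-1})\big),\qquad W\sim\text{Beta}(\alpha,\beta).
\end{equation}
Table~\ref{tab} gives some exact values. In the log-logistic row, the incomplete Beta function is $t-\sin t\cos t$ with $W=\sin^2t$. Its variance is $3\pi^2/64-1/3$ and its covariance with $W$ is $\pi/32$. In every other row it is an affine function of a power of $W$ or of $1-W$, so only Beta moments are needed.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccclcc}
\hline
$\alpha$&$\beta$&$p$&Special case&Exact efficiency&Decimal\\
\hline
$1/2$&$3/2$&$2$&Eq.~\eqref{eq:special}&$1$&$1.000$\\
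$1$&$3/2$&$2$&Singh-Maddala&$178605\pi^2/\{256(16384-945\pi^2)\}$&$0.976$\\
$1/2$&$1$&$2$&Dagum&$15\pi^2/\{64(32-3\pi^2)\}$&$0.967$\\
$3/2$&$3/2$&$2$&&$16/17$&$0.941$\\
$1$&$2$&$1$&Singh-Maddala&$32/35$&$0.914$\\
$1$&$1$&$2$&Log-logistic&$9\pi^2/\{4(9\pi^2-64)\}$&$0.894$\\
$2$&$2$&$1$&Beta-prime&$540/637$&$0.848$\\
\hline
\end{tabular}
\caption{Efficiency of the minimum CRPS estimator of $q$ with the shape parameters known, from Eq.~\eqref{eq:are}.}
\label{tab}
\end{table}

\section{Conclusion}

Among regular models on a fixed interval, the minimum CRPS estimator can be efficient throughout the model only when there is a single parameter. The efficient models are then, locally, the curves of Proposition~\ref{prop:one}. The scale families among them on the positive half-line are the generalized Beta-prime distributions with $\alpha=1-1/p$ and $\beta=1+1/p$, where minimum CRPS and maximum likelihood are the same estimator. The proofs use a finite mean and a positive density on a connected support, so they do not cover infinite-mean, censored or discrete models. For several parameters, they show that the loss of efficiency is positive but give no lower bound on its size.

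\end{document}
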